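# SMO for Least Squares SVMs at Large $C$: the Sharp Worst-Case Constant and a Variant That Halves It

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Keerthi and Shevade proved that their SMO algorithm for least squares SVMs converges. This paper finds its worst-case rate, including the leading constant. Take $m$ examples whose feature vectors have diameter at most $D$, and put $a=CD^2/2$. For $a>2$ and sufficiently large $m$, the worst case over all kernels and real targets is $m(a+O(1))/2$ steps for each factor $e$ in the dual error. The same holds for second order and maximum gain selection. We then give a deterministic variant, also with $O(m)$ work per step, whose asymptotic guarantee tends to half this number as $a$ grows. It selects pairs differently and shortens the step when the two selected examples are close. Without the threshold parameter, greedy selection can be nearly twice as slow as uniform random selection.*

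## 1 Introduction

The subject of this paper is the speed of Sequential Minimal Optimization (SMO) on least squares SVMs (Suykens and Vandewalle, 1999). Keerthi and Shevade (2003) adapted SMO to these problems by optimizing the maximal violating pair at each step. Their Lemma 1 states that the iterates converge to the dual solution. López and Suykens (2011) proved linear convergence, both for this rule and for the second order rule of Fan et al. (2005). The strongest rate known to us is that of Ramesh et al. (2023, Theorem 2.3), who extended the analysis of Nutini et al. (2015) to pairs. Suppose there are $m$ examples, the regularization parameter is $C$, and the feature vectors have diameter at most $D$. Their argument shows that the dual error falls by a factor $e$ every

$$\kappa=\frac{m(a+1)}{2}\ \text{ steps},\qquad a=\frac{CD^2}{2}. \tag{1.1}$$

This bound treats each step separately, and such bounds can be pessimistic over a whole run. For steepest descent with exact line search and condition number $Q$, the analogous estimate is $1-1/Q$ per step. The true worst case is $((Q-1)/(Q+1))^2\approx 1-4/Q$ (see de Klerk et al., 2017). It is therefore natural to ask for the true worst case of SMO, and whether another choice of pairs does better. We obtain two results.

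1. For $a>2$ and sufficiently large $m$, there is a problem with real targets on which *every* step removes at most the fraction $2/(m(a-2))$ of the dual error. This holds for maximal violating pair, second order and maximum gain selection, however ties are broken. Together with (1.1), it fixes the worst-case rate up to a factor $1+O(1/a)$.
2. For $1\le M\le\sqrt{a+1}$, a new deterministic variant asymptotically needs at most $\frac12(1+1/M)^2\kappa$ steps per factor $e$, on every problem. It moves two variables per step and never passes the line maximum. For $a\ge14$ and $M=\sqrt{a+1}$, this guarantee is better than the actual worst case of all three greedy rules at large $m$.

Among bounds in terms of $m$, $C$ and $D$ for methods with such steps, we know of none with a leading constant below that of (1.1). For random pairs, see Necoara et al. (2017) and Fang et al. (2018).

Both results concern the leading constant. Accelerated methods, which extrapolate in all variables, have a square-root dependence on $a$ (Nesterov, 2012; Lee and Sidford, 2013), and we do not improve on them. Section 6 explains why pair selection alone cannot change the order $ma$.

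Sections 2 and 3 set up the dual and its stopping criterion. Section 4 recalls the upper bound, and section 5 proves that it is sharp. The new variant is the subject of section 6. Section 7 treats the problem without a threshold, and section 8 concludes. Pseudocode is in the appendix.

## 2 Problem Formulation

Let $(x_i,y_i)$, $i=1,\dots,m$, be the examples, with $m\ge2$ and real $y_i$. Let $z_i$ be the feature vector of $x_i$, and let $K_{ij}=z_i\cdot z_j$. The primal problem is to minimize

$$\tfrac12\|w\|^2+\tfrac C2\sum_i\big(y_i-w\cdot z_i+b\big)^2. \tag{2.1}$$

With $\tilde K=K+I/C$, its dual is

$$\max f(\alpha)=y\cdot\alpha-\tfrac12\alpha^T\tilde K\alpha\quad\text{s.t.}\quad\sum_i\alpha_i=0. \tag{2.2}$$

Denote the solution by $\alpha^\star$ and the optimal value by $f^\star$, which we assume positive. The dual error of a feasible $\alpha$ is

$$\Delta=f^\star-f(\alpha)=\tfrac12(\alpha-\alpha^\star)^T\tilde K(\alpha-\alpha^\star)\ \ge\ \frac{\|\alpha-\alpha^\star\|^2}{2C}. \tag{2.3}$$

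All algorithms start at $\alpha^0=0$. We write $\Delta_r$ for the error after $r$ steps, so $\Delta_0=f^\star$.

We assume $\|z_i-z_j\|\le D$ for all $i,j$. The curvature along a pair then satisfies

$$\eta_{ij}=\tilde K_{ii}+\tilde K_{jj}-2\tilde K_{ij}\ \le\ \eta:=D^2+\frac2C=\frac{2(a+1)}C, \tag{2.4}$$

and $\kappa=mC\eta/4$.

## 3 Optimality Conditions and the Duality Gap

Put $F=\tilde K\alpha-y$, $b_{\rm up}=\max_iF_i$ and $b_{\rm low}=\min_iF_i$. A feasible $\alpha$ is optimal exactly when $b_{\rm up}=b_{\rm low}$. Substituting $w=\sum_i\alpha_iz_i$ in (2.1) and subtracting $f(\alpha)$ gives the duality gap

$$Dgap=\frac C2\sum_i(F_i-b)^2. \tag{3.1}$$

Keerthi and Shevade take $b$ to be either the midrange or the mean of the $F_i$. For either choice, weak duality and (3.1) give

$$\Delta\le Dgap\le\frac{Cm}{8}(b_{\rm up}-b_{\rm low})^2. \tag{3.2}$$

Their stopping criterion is

$$Dgap\le\epsilon f(\alpha). \tag{3.3}$$

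## 4 SMO Algorithm with Greedy Selection

A step of length $t$ on the pair $(i,j)$ subtracts $t$ from $\alpha_i$ and adds $t$ to $\alpha_j$. It increases $f$ by

$$t(F_i-F_j)-\tfrac12t^2\eta_{ij}. \tag{4.1}$$

The *exact* step has $t=(F_i-F_j)/\eta_{ij}$, and its *gain* is $(F_i-F_j)^2/(2\eta_{ij})$. By *greedy SMO* we mean exact steps under any of the following rules, with arbitrary tie-breaking.

- *Maximal violating pair* (Keerthi and Shevade, 2003): $F_i=b_{\rm up}$ and $F_j=b_{\rm low}$.
- *Second order* (Fan et al., 2005): $F_i=b_{\rm up}$, and $j$ maximizes the gain.
- *Maximum gain* (see Glasmachers and Igel, 2006): $(i,j)$ maximizes the gain over all pairs.

Each rule gains at least $(b_{\rm up}-b_{\rm low})^2/(2\eta)$. By (3.2),

$$\text{gain}\ \ge\ Dgap/\kappa\ \ge\ \Delta/\kappa. \tag{4.2}$$

The first assertion below is the known bound (1.1). The second uses the device, familiar from Shalev-Shwartz and Zhang (2013), of bounding the duality gap by the gain.

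**Theorem 1.** *Greedy SMO satisfies $\Delta_{r+1}\le(1-1/\kappa)\Delta_r$. It meets (3.3) within $\kappa\,(1+\ln(1+1/\epsilon))+1$ steps.*

**Proof.** The first assertion is (4.2). It gives $\Delta_{r_1}\le\epsilon f(\alpha^{r_1})$ for $r_1=\lceil\kappa\ln(1+1/\epsilon)\rceil$. From then on, each step taken from a point violating (3.3) gains more than $\epsilon f(\alpha^{r_1})/\kappa\ge\Delta_{r_1}/\kappa$. There are fewer than $\kappa$ such steps. ■

## 5 Worst-Case Problems for Greedy Selection

For (4.2) to remain nearly tight, almost all the $F_i$ must stay close to $b_{\rm up}$ or $b_{\rm low}$. Each step, however, moves two of them to a common value. We arrange the examples in groups and add a small proportion of *link* examples. After a group has been optimized, greedy SMO is drawn to its links. The steps on those links push the $F$ values of the group back almost to where they were.

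### 5.1 The matrix

Fix $a>2$. Since $a^3-(a-2)(a+1)^2=3a+2>0$, we can fix a positive integer $W$ with

$$\frac{W}{W+1}\,\frac{a^3}{(a+1)^2}>a-2. \tag{5.1}$$

Throughout this section $n$ is an integer, sufficiently large in terms of $a$ and $W$. Define

$$\mu=\frac{1+2/n}{a+1},\qquad s=1-\frac1{n^2},\qquad p=\frac{s^2}{1-\mu}.$$

Then $\mu<1/3$ and $p<3/2$. Let $N$ be the largest integer for which the number $q$ defined by

$$(N-3)p+2q=n(1-\mu) \tag{5.2}$$

is at least 4. Then $4\le q<5$ and $Np\le n$. Also $N/n\to a^2/(a+1)^2$ as $n\to\infty$, so $N\le n$.

The groups $g=0,\dots,N-1$ are placed on a cycle. There are two kinds of indices.

- A *main* index is a triple $(g,j,c)$ with $1\le j\le n$ and $0\le c<W$. Main indices that differ only in $c$ are called *copies*.
- A *link* is a pair $(g,h)$, $g<h$, of groups that are not neighbors on the cycle. Each group has $N-3$ links.

For a vector $v$ on these indices, put $X_{gj}=\sum_cv_{gjc}$ and $Y_g=\frac1n\sum_jX_{gj}$. Define a symmetric matrix $A\succeq\mu I$ by

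$$\begin{aligned}v^TAv={}&\mu\|v\|^2+(1-\mu)\sum_{g,j}(X_{gj}-Y_g)^2+q\sum_g(Y_g-Y_{g+1})^2\\&+(1-\mu)\sum_{\text{links }(g,h)}\Big(v_{gh}+\frac{s}{1-\mu}(Y_g-Y_h)\Big)^2.\end{aligned} \tag{5.3}$$

Expanding and using (5.2) gives the following entries. All others are zero.

| Indices | Entry of $A$ |
|---|---|
| diagonal | $1$ |
| two copies | $1-\mu$ |
| main indices in neighboring groups | $-q/n^2$ |
| main indices in distinct, non-neighboring groups | $-p/n^2$ |
| link $(g,h)$ and a main index in group $g$ | $s/n$ |
| link $(g,h)$ and a main index in group $h$ | $-s/n$ |

In particular, main indices in the same group with different $j$ are uncoupled. Every off-diagonal entry, except those between copies, has modulus at most $1/n$.

### 5.2 A self-similar sequence of updates

In this subsection $F$ stands for $Av$. For $0<\rho<1$ consider the starting vector

$$v_{gjc}=\frac{\rho^{\,g+Nc}}{1-\rho^{NW}},\qquad v_{gh}=-s(Y_g-Y_h). \tag{5.4}$$

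Here $X_{gj}=Y_g=\rho^g/(1-\rho^N)$. Any two main entries differ by less than 1, and so do any two of the $Y_g$. On links $F$ vanishes. On main indices, the identity $p-s^2=\mu p$ gives

$$F_{gjc}=\mu v_{gjc}+\frac{\mu p}{n}\sum_{h=0}^{N-1}(Y_g-Y_h)+\frac{q-\mu p}{n}\,(2Y_g-Y_{g-1}-Y_{g+1}). \tag{5.5}$$

As $\rho\to1$, $F_{0j0}\to\infty$. As $\rho\to0$, it tends to $\mu+((N-3)\mu p+2q)/n$, which is less than 1 by (5.2). *We fix $\rho$ so that $F_{0j0}=1$.*

Write $\tau=\mu/(1-\rho^{NW})$. From (5.5) and (5.2),

$$0\le1-\tau\le\frac{(N-3)\mu p+2q}{n}\le\mu(1-\mu)+\frac{10}n.$$

The left inequality gives $1-\rho\ge\mu/(NW)>1/n^2$. The right one gives a lower bound on $\tau-\mu$. Hence

$$\rho<s,\qquad \nu:=\rho^{-NW}-1=\frac{\mu}{\tau-\mu}\le\frac{\mu}{(1-\mu)^2-10/n}. \tag{5.6}$$

Next we bound the other starting values. The first two terms of (5.5) are largest at $g=c=0$. At $g=0$, the expression $2Y_g-Y_{g-1}-Y_{g+1}$ equals $(2-\rho-\rho^{N-1})/(1-\rho^N)\ge1$. Elsewhere it is nonpositive: by convexity for $1\le g\le N-2$, and for $g=N-1$ because $Y_{N-1}$ is the smallest $Y_g$. Moreover, $q-\mu p\ge p+2$.

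For a lower bound, the three terms of (5.5) fall short of their values at $g=c=0$ by at most $\mu$, $\mu$ and $20/n$. Altogether,

$$1-\mu<F_{0jc}<1\quad(c\ne0),\qquad 0<F_{gjc}\le1-\frac{p+2}n\quad(g\ne0). \tag{5.7}$$

To *update* an index $i$ means to replace $v_i$ by $v_i-F_i$, which makes $F_i$ zero. A *visit* to group 0 has two phases. Phase 1 updates the $n$ indices $(0,j,0)$. Phase 2 updates the $N-3$ links of group 0. Within a phase the order is arbitrary. Set $\ell=1$ in phase 1 and $\ell=s$ in phase 2, and let $\zeta=s(1-1/n)$.

**Lemma 1.** *After the visit, $F$ vanishes on all links, and the main entries of $v$ are $\rho$ times those in (5.4), with the labels $g+Nc$ shifted by one modulo $NW$. Just before each update of the visit, the following hold.*

*(a) $|F_i|=\ell$ for the indices still waiting in the current phase, and $|F_i|<\ell$ for all others.*

*(b) $F$ is nonnegative on main indices, and its values on two copies differ by less than $\mu$.*

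*(c) Suppose $|F_i|>\zeta\ell$. In phase 1, $i$ is a main index of group 0 or 1. In phase 2, it is a waiting link or a main index of group 1.*

**Proof.** The indices of one phase are mutually uncoupled, so each keeps its $F$ value during that phase until its turn. Phase 1 therefore subtracts 1 from each $v_{0j0}$, leaving $\rho^{NW}/(1-\rho^{NW})$. After $k$ such updates, the links of group 0 have $|F|=ks/n$, which is at most $\zeta$ for $k<n$. Phase 2 resets them to zero. Other links are unaffected. This proves the first assertion.

It follows that the final $F$ values on main indices are the starting ones, shifted and multiplied by $\rho$. They are at most $\rho$ in group 1 and, by (5.7), at most $1-2/n$ in every other group. During the visit they move as follows.

- In groups 1 and $N-1$ they increase in phase 1 and are constant in phase 2. They stay between their starting and final values.
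- In groups $2,\dots,N-2$ they increase by a total of $p/n$ in phase 1. In phase 2 they decrease once, by $s^2/n\le p/n$. By (5.7) they stay in $(0,1-2/n]$.
- In group 0, the values $F_{0jc}$ do not change until $(0,j,0)$ is updated. Then $F_{0j0}$ becomes zero, and its copies drop by $1-\mu$, remaining positive. Each link update later adds $s^2/n$. So after the update of $(0,j,0)$ these values stay in $[0,1-2/n]$.

Since $\rho<s$ and $1-2/n\le\zeta s$, we obtain (a), (c) and the nonnegativity in (b). Finally, the $F$ values of two copies differ by $\mu$ times the difference of their $v$ values, and that difference is always less than 1 in modulus. ■

The shift of labels is a symmetry of $A$, up to signs of link variables, and these signs play no role in Lemma 1. The visits can therefore be continued around the cycle forever. Visit $k=0,1,2,\dots$ is a relabeled version of the first one, scaled by $\rho^k$.

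### 5.3 The lower bound

Two opposite replicas of this system turn single updates into pair steps.

**Theorem 2.** *Let $a=CD^2/2>2$. For every $m\ge m_0(a)$ there are a positive definite kernel matrix with feature diameter at most $D$, and real targets, such that every run of greedy SMO satisfies*

$$\Delta_{r+1}\ \ge\ \Big(1-\frac{2}{m(a-2)}\Big)\Delta_r\qquad\text{for all } r\ge0. \tag{5.8}$$

**Proof.** The matrix $A\oplus A$ has order $m_n=2nNW+N(N-3)$. Choose the largest $n$ with $m_n\le m$. Since $m_{n+1}/m_n\to1$, we have $m/m_n\to1$. Let $B=A\oplus A\oplus I$ have order $m$, and set

$$\tilde K=\lambda B,\qquad\lambda=\frac{\eta}{2+2/n}.$$

Then $\lambda\mu>1/C$, so $K=\tilde K-I/C$ is positive definite. Off-diagonal entries of $B$ are at least $-1/n$. Hence $\eta_{ij}\le\eta$, and the feature diameter is at most $D$.

With $v$ from (5.4), put $\alpha^\star=-(v,-v,0)/\lambda$ and $y=\tilde K\alpha^\star$. The vector $\alpha^\star$ sums to zero and has $F=0$, so it solves (2.2). In the variable $\lambda(\alpha-\alpha^\star)$, the algorithm runs with matrix $B$ from the point $(v,-v,0)$. The factor $\lambda$ scales all gains and errors alike, so we omit it.

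We claim that greedy SMO carries out the visits in both halves. It suffices to treat the first visit, by induction on the steps. Suppose that all steps so far have been updates belonging to this visit.

By Lemma 1(a), the indices with $F_i=\pm\ell$ are exactly the waiting ones. Equally many have each sign, because the halves are opposite at the start of each phase and each step removes one index of each sign. Waiting indices are uncoupled. An exact step on two of opposite sign therefore has length $\ell$, gains $\ell^2$, and updates both. These are precisely the maximal violating pairs.

To cover the other two rules, we show that every other pair gains less than $\ell^2$. Call $i$ *high* if $|F_i|>\zeta\ell$. There are three cases.

- *The indices are copies.* Then $\eta_{ij}=2\mu$, and by Lemma 1(b) the gain is less than $\mu/4<\ell^2$.
- *Both are high and their $F$ values have opposite signs.* If they lie in different halves, $B_{ij}=0$. If they lie in the same half, Lemma 1(b,c) shows that one is a waiting link and the other is a waiting link or a main index of group 1. Again $B_{ij}=0$. The gain is $(F_i-F_j)^2/4$, which is less than $\ell^2$ unless both are waiting.
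- *Any other pair.* Here $|F_i-F_j|\le(1+\zeta)\ell$ and $\eta_{ij}\ge2\chi$, where $\chi=1-1/n$. We have $(1+\chi)^2-4\chi=1/n^2$, whereas $(1+\chi)^2-(1+\zeta)^2=\chi(2+\chi+\zeta)/n^2>1/n^2$. Thus $(1+\zeta)^2<4\chi$, and the gain is less than $\ell^2$.

This proves the claim for all three rules.

Each visit multiplies $\Delta$ by $\rho^2$. Summing the gains of the first visit gives

$$(1-\rho^2)\Delta_0=n+(N-3)s^2.$$

During visit $k$, every gain is at most $\rho^{2k}$ and the error is at least $\rho^{2k+2}\Delta_0$. Bernoulli's inequality gives $\rho^{-2}-1=(1+\nu)^{2/(NW)}-1\le2\nu/(NW)$. Hence, for every $r$,

$$\frac{\Delta_r}{\Delta_r-\Delta_{r+1}}\ \ge\ \frac{n+(N-3)s^2}{\rho^{-2}-1}\ \ge\ \frac{(n+(N-3)s^2)\,NW}{2\nu}. \tag{5.9}$$

Now $m_n/2\le nN(W+1)$, and (5.6) gives $\limsup\nu\le(a+1)/a^2$. The right side of (5.9), divided by $m/2$, therefore has lower limit at least

$$\frac W{W+1}\cdot\frac12\Big(1+\frac{a^2}{(a+1)^2}\Big)\cdot\frac{a^2}{a+1}\ \ge\ \frac W{W+1}\,\frac{a^3}{(a+1)^2}.$$

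By (5.1) this exceeds $a-2$, which proves (5.8) for large $m$. ■

Criterion (3.3) forces $\Delta_r\le f^\star/(1+1/\epsilon)$. So for $a>2$, $m\ge m_0(a)$ and every $\epsilon>0$, the worst-case number $T$ of steps to termination satisfies

$$\Big(\frac{m(a-2)}2-1\Big)\ln\Big(1+\frac1\epsilon\Big)\ \le\ T\ \le\ \frac{m(a+1)}2\Big(1+\ln\Big(1+\frac1\epsilon\Big)\Big)+1. \tag{5.10}$$

In particular, $T=(1+o(1))\,\frac14mCD^2\ln(1/\epsilon)$ as $a\to\infty$ and $\epsilon\to0$ with $m\ge m_0(a)$.

The same runs occur with a Gaussian kernel, for the same $a$ and a suitably small $D$. Indeed, $K$ is positive definite, so the matrix $d_{ij}=\|z_i-z_j\|^2$ is negative definite on vectors that sum to zero. For small $t>0$, so is the matrix with entries $-(2/t)\ln(1-td_{ij}/2)$. A symmetric matrix with this property and zero diagonal consists of the squared distances of points in $\mathbb R^{m-1}$ (Schoenberg, 1935). With $\sigma^2=1/t$, the Gaussian kernel on these points is $1-td_{ij}/2$, and its squared feature distances are $td_{ij}$. Using $C/t$ in place of $C$ then merely rescales the dual.

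## 6 SMO Algorithm with a Backlog

In section 5 about half of the steps are spent on links, and they are largely undone later. To avoid such waste, we keep a vector $u$ that records how far $\alpha$ lags behind a sequence of small gradient steps, and we choose pairs that reduce this *backlog*.

Carrying an unexecuted part of the gradient forward is the idea behind herding (Welling, 2009) and error feedback (Stich et al., 2018). The factor two will come from measuring squared distance together with objective error, as Nesterov (2012) and Lu and Xiao (2015) did for random coordinates. For uniformly drawn pairs with $t=(F_i-F_j)/\eta$, that argument only recovers the leading constant of (1.1). We need a better pair.

The next lemma provides one. It is a relative of the Grüss inequality, and its proof is the usual Carathéodory reduction.

**Lemma 2.** *If $\sum_ku_k=0$, then in $O(m)$ operations one can find indices $i,j$, possibly equal, with*

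$$(u_i-u_j)(F_i-F_j)\ \ge\ \max\Big\{0,\ \frac4m\,u\cdot F\Big\}. \tag{6.1}$$

**Proof.** If $u\cdot F\le0$, take $i=j$. Otherwise consider weights $\pi_k\ge0$ with $\sum_k\pi_k=1$ and $\sum_k\pi_ku_k=0$, and let $J(\pi)=\sum_k\pi_ku_kF_k$. Uniform weights are admissible and give $J=u\cdot F/m$.

On any three indices of positive weight there is a nonzero direction that preserves both equalities. Choose its sign so that $J$ does not decrease, and follow it until a weight vanishes. This takes $O(1)$ operations. After at most $m-2$ such moves, at most two weights are positive. Exactly two are, since a single one would force $J=0$.

Call the two indices $i$ and $j$. The equalities give $u_i=\pi_j(u_i-u_j)$ and $u_j=-\pi_i(u_i-u_j)$. Hence

$$0<\frac{u\cdot F}m\le J=\pi_i\pi_j(u_i-u_j)(F_i-F_j),$$

and $\pi_i\pi_j\le1/4$. ■

Choose $M$ with $1\le M\le\sqrt{a+1}$, and set

$$\gamma=\frac{M}{M+1}\,\frac4{m\eta},\qquad\theta=\frac2\kappa\Big(\frac M{M+1}\Big)^2,\qquad\eta_0=\frac{2M^2}C. \tag{6.2}$$

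Then $\eta_0\le\eta$. Also $\theta\le1/2$, because $\kappa\ge M^2$. Let $\bar F$ denote $F$ with its mean subtracted.

**Backlog SMO Algorithm for (2.2).**

1. Set $\alpha=0$ and $u=0$.
2. Replace $u$ by $(1-\theta)u+\gamma\bar F$.
3. Find $(i,j)$ satisfying (6.1), and put $t=(F_i-F_j)/\max\{\eta_{ij},\eta_0\}$.
4. Subtract $t$ from $\alpha_i$ and $u_i$, and add $t$ to $\alpha_j$ and $u_j$. Update $F$ and return to step 2.

An iteration uses two kernel columns and $O(m)$ further operations. The step is exact unless $\eta_{ij}/\eta<M^2/(a+1)$, in which case it is shortened. For $M=(a+1)^{1/4}$, for example, this threshold tends to zero as $a$ grows, while $\theta\kappa\to2$.

**Theorem 3.** *For every problem with feature diameter at most $D$, and $1\le M\le\sqrt{a+1}$, backlog SMO never decreases $f$ and satisfies*

$$\Delta_r\ \le\ (M+1)\Big(1-\frac2\kappa\Big(\frac M{M+1}\Big)^2\Big)^r\Delta_0. \tag{6.3}$$

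*In particular, $\alpha^r$ converges linearly to $\alpha^\star$.*

**Proof.** Put $v=\alpha-\alpha^\star$. Both $v$ and $u$ sum to zero throughout. Since $F-\tilde Kv$ is a constant vector, $v\cdot\bar F=2\Delta$. Define

$$\Phi(v,u)=\frac12\|v-u\|^2+\frac M2\|u\|^2+\frac CM\Delta.$$

By (2.3), $\Phi(v,0)\le C(1+1/M)\Delta$. By (6.2), $\theta C(1+1/M)=2\gamma$. Convexity in $u$ therefore gives

$$\Phi(v,(1-\theta)u)\le(1-\theta)\Phi(v,u)+2\gamma\Delta. \tag{6.4}$$

Let $u'=(1-\theta)u+\gamma\bar F$. The gradient of $\Phi(v,\cdot)$ at $u'$ is $(M+1)u'-v$. By convexity again,

$$\Phi(v,u')-\Phi(v,(1-\theta)u)\ \le\ \gamma\bar F\cdot\big((M+1)u'-v\big)=\frac{4M}{m\eta}\,u'\cdot F-2\gamma\Delta. \tag{6.5}$$

Step 4 leaves $v-u'$ unchanged. It changes $\frac M2\|u'\|^2$ by $-Mt(u'_i-u'_j)+Mt^2$. By (4.1), it lowers $\Delta$ by at least $t^2\eta_0/2=M^2t^2/C$. Thus $f$ does not decrease, and the term $Mt^2$ in $\Phi$ is cancelled. By (6.1) and $\max\{\eta_{ij},\eta_0\}\le\eta$, step 4 changes $\Phi$ by at most

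$$-Mt(u'_i-u'_j)\ \le\ -\frac{4M}{m\eta}\,u'\cdot F. \tag{6.6}$$

Adding (6.4)–(6.6) shows that an iteration multiplies $\Phi$ by at most $1-\theta$. Now (6.3) follows from $\Phi\ge C\Delta/M$ and the bound on $\Phi(v,0)$. Convergence of the iterates follows from (2.3). ■

With $M=\sqrt{a+1}$ we have $1/\theta=m(M+1)^2/4$. For $a\ge14$ this is smaller than the quantity $m(a-2)/2$ of Theorem 2.

To meet (3.3), one can run $\lceil\theta^{-1}\ln((M+1)(1+1/\epsilon))\rceil$ backlog iterations and then switch to greedy SMO. By the proof of Theorem 1, fewer than $\kappa$ further steps are needed.

No choice of pairs avoids the order $\kappa$, as long as each $t$ lies between zero and the exact step. To see this, take $m\ge4$ even and two equal classes with $y_i=\pm1$. Let $K$ be block diagonal by class, with entries $\frac{D^2}2(\delta_{ij}-2/m)$ in each block. Then $Ky=0$, $\alpha^\star=Cy$, $f^\star=mC/2$, and $\eta_{ij}\ge(1-2/m)\eta$ for $i\ne j$.

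Each step gains at least $t^2\eta_{ij}/2$, so $\sum t^2\le mC/((1-2/m)\eta)$. If $\Delta_r\le\epsilon f^\star$ with $\epsilon<1$, then (2.3) gives $2\sum|t|\ge y\cdot\alpha^r\ge(1-\sqrt\epsilon)mC$. The Cauchy–Schwarz inequality now yields $r\ge(1-2/m)(1-\sqrt\epsilon)^2\kappa$.

## 7 The Problem without $b$

When $b$ is omitted, the constraint in (2.2) disappears. Keerthi and Shevade then maximize $f$ exactly over one variable at a time, choosing the index with the largest $F_i^2/\tilde K_{ii}$.

Suppose $K_{ii}\le R^2$, and in this section put $a=CR^2$. The gain is at least $\|F\|_\infty^2/(2(R^2+1/C))$, and $\Delta\le Cm\|F\|_\infty^2/2$. This gives the known factor $1-1/(m(a+1))$ per step (Nutini et al., 2015). One half of our construction shows that its leading constant is also sharp. It further separates the greedy rule from random selection, for which we use the argument of Nesterov (2012) and Lu and Xiao (2015).

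**Theorem 4.** *Let $a=CR^2>2$ and let $m$ be sufficiently large in terms of $a$. There is a problem without $b$, with $K_{ii}=R^2$ and real targets, on which the greedy rule satisfies*

$$\Delta_r\ge\Big(1-\frac1{m(a-2)}\Big)^r\Delta_0,$$

*while exact steps on independent, uniformly drawn indices satisfy*

$$\mathbb E\,\Delta_r\le(a+2)\Big(1-\frac2{m(a+2)}\Big)^r\Delta_0.$$

**Proof.** Take the largest $n$ with $m_n/2\le m$. Set $\tilde K=\lambda(A\oplus I)$ with $\lambda=(a+1)/C$, $\alpha^\star=-(v,0)/\lambda$ and $y=\tilde K\alpha^\star$. Then $K$ is positive definite with diagonal $R^2$. As before, we omit the scale $\lambda$.

By Lemma 1(a), the greedy rule carries out the visits. Compared with Theorem 2, the gains, the errors and the number of examples before padding are all halved. Thus (5.9) still holds and gives the first bound.

For the second, let $v$ now denote the current error vector, and put $\Psi=\|v\|^2+2\Delta$. Since $\mu\ge1/(a+1)$, we have $2\Delta\le\Psi\le2(a+2)\Delta$. Updating index $i$ changes $\|v\|^2$ by $-2v_iF_i+F_i^2$ and changes $2\Delta$ by $-F_i^2$. The expected change in $\Psi$ is therefore $-4\Delta/m\le-2\Psi/(m(a+2))$. Iterating gives the bound. ■

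## 8 Conclusion

The convergence result of Keerthi and Shevade now has a sharp quantitative form. For large $CD^2$, small $\epsilon$ and sufficiently many examples, their algorithm takes $(1+o(1))\frac14mCD^2\ln(1/\epsilon)$ steps in the worst case, and maximizing the gain of each step does not change this. In the same limit, backlog SMO lowers the guaranteed constant from $1/4$ to $1/8$ at the cost of one extra vector.

The hard problems are high-dimensional and have real targets, so they need not reflect typical classification data. We have not tested the new variant experimentally. The best constant attainable by pair selection remains open.

## Appendix. Pseudocode for Backlog SMO.

Here `kernel(i,j)` is $\tilde K_{ij}$, and `gamma`, `theta` and `eta0` are given by (6.2).

```
procedure findPair()
    if (sum of u[k]*F[k] <= 0) return (1,1);
    weight[k] = 1/m for all k;  S = empty set;
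    for k = 1 to m
        add k to S;
        if (S has three elements)
            choose d != 0 on S with sum(d) = 0, sum(d*u) = 0, sum(d*u*F) >= 0;
            move weight along d until an entry reaches 0;
            remove the indices of weight 0 from S;
    return the two elements of S;
endprocedure

procedure BacklogSMO(numSteps)
    alpha = 0;  u = 0;  F = -y;
    repeat numSteps times
        u = (1-theta)*u + gamma*(F - mean(F));
        (i,j) = findPair();
        t = (F[i]-F[j]) / max(kernel(i,i)+kernel(j,j)-2*kernel(i,j), eta0);
        alpha[i] -= t;  alpha[j] += t;  u[i] -= t;  u[j] += t;
        F[k] += t*(kernel(j,k) - kernel(i,k)) for all k;
endprocedure
```
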